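\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,colonequals,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\he}{\hat e}
\newcommand{\embolden}[1]{\textbf{#1}}

\begin{document}

\title{Hypertree/Mapping Bijections\\ with Nearly Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $d\geq2$. A mapping $f$ from the $d$-element subsets of $\{1,\ldots,n\}$ to $\{1,\ldots,n\}$ defines a $d$-dimensional complex. By Kalai's formula, there are as many such mappings as there are suitably rooted $d$-dimensional hypertrees. We prove that, for every $\epsilon>0$ and all large $n$, some bijection between these sets changes at most $n^{d-1+\epsilon}$ faces for almost all $f$. The exponent $d-1$ is optimal. The bijection is not explicit. It comes from a coupling of the determinantal hypertree with the random $1$-out complex whose expected symmetric difference is $n^{d-1+o(1)}$, where the previous bound was $o(n^{d})$. As an application, every $1$-Lipschitz statistic of the determinantal hypertree is concentrated, to within $n^{d-1+\epsilon}$, around its mean in a model with independent coordinates.
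\end{abstract}
\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Write $[n]\colonequals\{1,\ldots,n\}$. The graph of a mapping $f\colon[n]\to[n]$ becomes a tree once a few edges on its cycles are rearranged. Joyal's bijection \cite{joyal} between mappings and doubly rooted trees typically rearranges about $\sqrt n$ edges. Heilman \cite{heilman} showed that the R\'enyi--Joyal bijection typically rearranges only $O(\log n)$ of them, and used it to carry concentration inequalities from random mappings to random trees.

Both sides of this bijection have higher-dimensional versions. Fix $d\geq1$. Call the $d$-element subsets of $[n]$ \textbf{ridges} and the $(d+1)$-element subsets \textbf{faces}, and let $N\colonequals\binom nd$. We identify a set of faces with the complex that has these faces and a complete $(d-1)$-skeleton. A \textbf{mapping} is a function $f$ from the ridges to $[n]$, and its complex is
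$$G(f)\colonequals\{\sigma\cup\{f(\sigma)\}\colon f(\sigma)\notin\sigma\}.$$
A \textbf{hypertree} is a set $T$ of $\binom{n-1}{d}$ faces whose boundaries are linearly independent over $\Q$. Its reduced homology group $H(T)\colonequals\widetilde H_{d-1}(T;\mathbb Z)$ is finite, and Kalai \cite{kalai} proved that
\begin{equation}\label{kalai}
\sum_{T}\abs{H(T)}^{2}=n^{\binom{n-2}{d}}.
\end{equation}
Define a \textbf{rooted hypertree} to be a hypertree $T$ together with an element of $H(T)^2$ and a sequence of $\binom nd-\binom{n-2}{d}$ vertices. When $d=1$ this is a doubly rooted tree. By \eqref{kalai}, mappings and rooted hypertrees both number $n^{N}$.

In this paper we determine, up to a factor $n^{o(1)}$, how many faces a bijection between these two sets typically has to change.

\subsection{History of the Comparison}

Forgetting the roots of a uniformly random rooted hypertree gives the \textbf{determinantal hypertree}, which takes the value $T$ with probability proportional to $\abs{H(T)}^2$. Linial and Peled \cite{lp} introduced the \textbf{$1$-out complex} $O$, in which every ridge independently selects a uniformly random face containing it. They showed that $\dim H_d(O;\Q)=o(n^d)$ with high probability. M\'esz\'aros \cite{mlocal} proved that the two models have the same local limit, and Nachmias and Peled \cite{np} found the local limit of a larger class of determinantal processes.

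The closest earlier work is by M\'esz\'aros and Peled \cite{mp}. They couple the uniform spanning tree of a connected $n$-vertex simple graph of minimum degree $D\geq2$ with its $1$-out subgraph, with expected error $O(n\log D/\sqrt D)$. For a wide class of determinantal processes, they use an asymptotic equipartition property to obtain couplings whose error is negligible compared with the size of the process. For hypertrees, this error is $o(n^d)$.

The one-dimensional argument, which repairs the cycles of $f$ one at a time, has no evident analogue when $d\geq2$. Mappings without cycles lead to complexes without torsion, whereas $\abs{H(T)}=e^{\Theta(n^d)}$ with high probability \cite{mtorsion}.

\subsection{Our Contribution}

Below, $\Delta$ denotes the symmetric difference of sets of faces.

\begin{theorem}[\embolden{Bijection}]\label{thm1}
Fix $d\geq2$ and $\epsilon>0$. For all large $n$, there is a bijection $R$ from mappings to rooted hypertrees such that
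$$\abs{G(f)\,\Delta\,R(f)}\leq n^{d-1+\epsilon}$$
for all but a fraction $\exp(-n^{d-2+\epsilon})$ of the mappings $f$. On the other hand, for all but a fraction $o(1)$ of the mappings, $G(f)$ differs from every hypertree in at least $(1-o(1))\frac{n^{d-1}}{2(d-1)!}$ faces.
\end{theorem}

Some exceptional mappings are unavoidable, since $G(f)$ can be empty. We obtain $R$ from Hall's theorem and \eqref{kalai}, so we do not get a bijective proof of \eqref{kalai}. We do not know whether $n^\epsilon$ can be replaced by $O(\log n)$.

For random sets $X,X'$, let $W(X,X')$ be the minimum of $\E\abs{X\Delta X'}$ over all couplings. Theorem \ref{thm1} follows from the next result.

\begin{theorem}[\embolden{Coupling}]\label{thm2}
Fix $d\geq2$ and $\epsilon>0$, and let $T$ be the determinantal hypertree. For all large $n$,
$$(1-o(1))\frac{n^{d-1}}{2(d-1)!}\leq W(T,O)\leq n^{d-1+\epsilon}.$$
The same bounds hold for $W(T,G(f))$ when $f$ is a uniformly random mapping.
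\end{theorem}

The first step of the proof gives a polynomial rate for matrices of the kind studied in \cite{np}. The \textbf{determinantal basis} of a real matrix of rank $r$ is the random set of $r$ columns that equals $J$ with probability $\det(\Pi_{ij})_{i,j\in J}$, where $\Pi$ is the orthogonal projection onto the row space. For the boundary matrix, it is the determinantal hypertree (see \cite[Lemma 7]{mtorsion}).

\begin{theorem}[\embolden{General Matrices}]\label{thm3}
Let $B$ be a matrix with $N$ rows and entries in $\{0,1,-1\}$. Suppose that every column has $k\geq1$ nonzero entries, every row has $D\geq1$ nonzero entries, and the supports of two distinct rows share at most one column. Let $T$ be the determinantal basis of $B$. Let $O$ be the set of columns obtained when every row independently selects a uniformly random column in its support. Then $W(T,O)\leq CN(k/D)^{1/3}$ for an absolute constant $C$.
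\end{theorem}

We interpolate between $T$ and $O$ by multiplying the off-diagonal entries of $B_\tau B_\tau^{\top}$ by $1-\delta$, for every column $B_\tau$. The speed of this interpolation is controlled by the off-diagonal entries of an averaged projection matrix $\Phi$. The inequality $\Phi^2\preceq\Phi$ is enough for Theorem \ref{thm3}. Theorem \ref{thm2} needs a much stronger bound, whose proof takes up most of the paper.

Several ideas are borrowed. That random signs turn squared determinants into counts of matchings is due to Godsil and Gutman \cite{gg}. Our interpolating measures are built from mixed discriminants, whose stability we use as in \cite{bb,mss}. Removing one face at a time is the cavity method. The logarithmic test function in Section \ref{secadj} is modelled on $L^1$ estimates for elliptic equations \cite{bg}.

\subsection{The Main Application}

A function $g$ on sets of faces is \textbf{$1$-Lipschitz} if $\abs{g(X)-g(X')}\leq\abs{X\Delta X'}$. Pemantle and Peres \cite{pp} showed that $g(T)$ is concentrated around its own mean. We can now locate that mean using independent random variables.

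\begin{cor}[\embolden{Transfer of Estimates}]\label{mainapp}
Fix $d\geq2$ and $\epsilon>0$. Let $T$ be the determinantal hypertree and $f$ a uniformly random mapping. For all large $n$ and all $1$-Lipschitz $g$,
$$\P\big(\abs{g(T)-\E g(G(f))}>n^{d-1+\epsilon}+s\big)\leq2e^{-s^2/(8N)},\qquad\forall\,s>0.$$
Moreover, $\E\dim H_d(O;\Q)+\E\dim H_{d-1}(O;\Q)\leq n^{d-1+\epsilon}$.
\end{cor}

When $d=2$, the loss in the first inequality is within a factor $O(n^\epsilon)$ of the Gaussian scale $\sqrt N$.

\subsection{Organization}

\begin{itemize}
\item Section \ref{secint} constructs the interpolation and proves Theorem \ref{thm3}.
\item Section \ref{seccor} proves the main estimate, Proposition \ref{main}.
\item Section \ref{sectrans} deduces Theorems \ref{thm1} and \ref{thm2} and Corollary \ref{mainapp}.
\item Section \ref{secconc} states the known results used in the proofs.
\end{itemize}

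\section{Hypertree/Mapping Interpolation}\label{secint}

In this section $B$ is any matrix as in Theorem \ref{thm3}. We call its rows ridges and its columns faces. We write $\sigma\subset\tau$ when $B_{\sigma\tau}\neq0$, and $\sigma\sim\sigma'$ when $\sigma,\sigma'$ are distinct ridges of a common face. The vectors $e_\sigma$ form the standard basis of $\mathbb R^N$. For a matrix $X$, we write $X(v,w)\colonequals v^\top Xw$ and $X(\sigma,\sigma')\colonequals X(e_\sigma,e_{\sigma'})$.

\subsection{The Interpolating Measure}

\begin{definition}[\embolden{Interpolating Complex}]
Let $h>0$, $0\leq\delta\leq1$ and $\theta\colonequals1-\delta$. Form a matrix $V$ with the following columns:
\begin{itemize}
\item for every face $\tau$, the vectors $\sqrt\theta B_\tau$ and $\sqrt\delta e_\sigma$ for $\sigma\subset\tau$, all with \textbf{label} $\tau$;
\item for every ridge $\sigma$, the unlabelled vector $\sqrt h e_\sigma$.
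\end{itemize}
Sample the determinantal basis of $V$. Let $F$ be the multiset of its labels, and let $U$ be the set of ridges whose unlabelled vectors it contains.
\end{definition}

Put
$$A_\tau\colonequals\theta B_\tau B_\tau^\top+\delta\sum_{\sigma\subset\tau}e_\sigma e_\sigma^\top,\qquad
S\colonequals hI+\sum_\tau A_\tau=(h+\delta D)I+\theta BB^\top.$$
By the Cauchy--Binet formula, for diagonal $X$,
\begin{equation}\label{gen}
\E\prod_{\tau\in F}y_\tau\prod_{\sigma\in U}X(\sigma,\sigma)=\frac{\det(hX+\sum_\tau y_\tau A_\tau)}{\det S}.
\end{equation}
Sums and products over $F$ count multiplicity. For $F=\{\tau_1,\ldots,\tau_m\}$ and symmetric $X$, let $Z_F(X)$ be the coefficient of $y_1\cdots y_m$ in $\det(X+\sum_iy_iA_{\tau_i})$. Write $\partial_Y$ for the derivative in the direction $Y$, and $F!$ for the product of the factorials of the multiplicities. Then
\begin{equation}\label{law}
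Z_{F+\tau}=\partial_{A_\tau}Z_F,\qquad\P(F)=\frac{h^{N-\abs F}Z_F(I)}{F!\,\det S}.
\end{equation}
Expanding each $A_{\tau_i}$ into its rank one summands gives
\begin{equation}\label{gram}
Z_F(I+Y)=\sum_{v_1,\ldots,v_m}\det(v_i^\top v_j)_{i,j\leq m}\,\det(I+PYP),
\end{equation}
where $v_i$ runs over the columns labelled $\tau_i$ and $P$ is the orthogonal projection onto $\{v_1,\ldots,v_m\}^\perp$.

Call $F$ \textbf{admissible} if $Z_F(I)>0$. By \eqref{gram}, submultisets of admissible multisets are admissible, and $Z_F$ vanishes identically when $F$ is not admissible.

\begin{definition}[\embolden{Averaged Projection}]
For admissible $F$ and symmetric $Y$, define symmetric matrices
$$\Phi\colonequals\frac{\nabla Z_F(I)}{Z_F(I)},\qquad M(Y)\colonequals\frac{\nabla\partial_YZ_F(I)}{Z_F(I)},\qquad\Gamma(Y)\colonequals\tr(\Phi Y)\Phi-M(Y).$$
Abbreviate $M_w\colonequals M(ww^\top)$ and $\Gamma_w\colonequals\Gamma(ww^\top)$, and put
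$$p_\sigma\colonequals\Phi(\sigma,\sigma),\qquad p_\tau\colonequals\tr(A_\tau\Phi),\qquad c(\sigma,\sigma')\colonequals\Gamma_{e_\sigma}(\sigma',\sigma').$$
A superscript $\tau$ means that a quantity is evaluated at $F-\tau$. A superscript $+$ means that it is evaluated at $F+\tau$.
\end{definition}

\subsection{Adding and Removing One Face}

\begin{lemma}[\embolden{Matrix Identities}]\label{alg}
Let $F$ be admissible.
\begin{itemize}
\item[(i)] $0\preceq\Phi\preceq I$ and $\Gamma(I)=\Phi$. The form $\tr(\Gamma(Y)Y')$ is symmetric in $Y,Y'$. If $Y\succeq0$, then $0\preceq\Gamma(Y)\preceq\tr(\Phi Y)\Phi$.
\item[(ii)] $M_vv=0$ and $M_{w+tv}v=M_wv-tM_vw$ for all vectors $v,w$ and real $t$.
\item[(iii)] $F+\tau$ is admissible exactly when $p_\tau>0$, and then
$$\Phi^+=M(A_\tau)/p_\tau=\Phi-\Gamma(A_\tau)/p_\tau.$$
In particular, $\Phi-\Phi^+$ is positive semidefinite with trace $1$.
\item[(iv)] For all symmetric $Y$,
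\begin{align}
\Phi+\sum_{\tau\in F}A_\tau\Phi^\tau/p_\tau^\tau&=I,\label{d1}\\
Y\Phi+M(Y)+\sum_{\tau\in F}A_\tau M^\tau(Y)/p^\tau_\tau&=\tr(\Phi Y)I.\label{d2}
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{gram}, $\Phi$ and $M(Y)$ are the averages of $P$ and of $\tr(PY)P-PYP$, with weights proportional to the Gram determinants. Since $\tr P=N-\abs F$ whenever the weight is positive, this gives (i) and (ii), except for the claim $\Gamma(Y)\succeq0$. For that claim, note that
$$\frac{Z_F(I+svv^\top+tww^\top)}{Z_F(I)}=1+s\Phi(v,v)+t\Phi(w,w)+stM_v(w,w).$$
By Lemma \ref{stable}, this polynomial is stable and $M_v(w,w)\leq\Phi(v,v)\Phi(w,w)$. So $\Gamma_v\succeq0$, and the claim follows by linearity.

Part (iii) follows from \eqref{law}. For (iv), apply $K\operatorname{adj}K=(\det K)I$ to $K=X+\sum_iy_iA_{\tau_i}$ and extract the coefficient of $y_1\cdots y_m$:
$$X\nabla Z_F(X)+\sum_{\tau\in F}A_\tau\nabla Z_{F-\tau}(X)=Z_F(X)I.$$
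Evaluate this identity and its derivative $\partial_Y$ at $X=I$, and divide by $Z_F(I)=p_\tau^\tau Z_{F-\tau}(I)$.
\end{proof}

If $p_\tau=0$, then $A_\tau\Phi=A_\tau\Gamma(Y)=0$. In this case, terms that involve $F+\tau$ or division by $p_\tau$ are read as zero.

The function $c$ is symmetric. Since $\Gamma_{e_\sigma}\succeq0$ and $\Gamma_{e_\sigma}e_\sigma=p_\sigma\Phi e_\sigma$, Lemma \ref{alg} gives
\begin{equation}\label{ward}
\Phi(\sigma,\sigma')^2\leq c(\sigma,\sigma')\leq p_\sigma p_{\sigma'},\qquad\sum_{\sigma'}c(\sigma,\sigma')=p_\sigma.
\end{equation}
Also $A_\tau\preceq k\sum_{\sigma\subset\tau}e_\sigma e_\sigma^\top$, so
\begin{equation}\label{gcs}
\abs{\Gamma(A_\tau)(\sigma',\sigma'')}\leq k\Big(\sum_{\sigma\subset\tau}c(\sigma,\sigma')\Big)^{1/2}\Big(\sum_{\sigma\subset\tau}c(\sigma,\sigma'')\Big)^{1/2}.
\end{equation}

\begin{lemma}[\embolden{Probabilistic Identities}]\label{prob}
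We have $\E\Phi=hS^{-1}$ and $p_\sigma=\P(\sigma\in U\mid F)$. For every function $H$, the Palm formula
\begin{equation}\label{palm}
\E\sum_{\tau\in F}H(\tau,F-\tau)=\frac1h\sum_\tau\E\,p_\tau H(\tau,F)
\end{equation}
holds. If $g(F)$ changes by at most $1$ when one face is removed, then for every vector $w$,
\begin{equation}\label{tilt}
\abs{\E(g-\E g)\Phi(w,w)}\leq\E\Phi(w,w).
\end{equation}
\end{lemma}
\begin{proof}
Differentiating $\sum_FZ_F(X)/F!=\det(X+\sum_\tau A_\tau)$ at $X=hI$ gives $\E\Phi$. By \eqref{gen}, the conditional generating function of $U$ is $Z_F(X)/Z_F(I)$, which gives the formula for $p_\sigma$. Equation \eqref{palm} follows from \eqref{law}.

For \eqref{tilt}, assume $w\neq0$ and project the columns of $V$ onto $w^\perp$. The labels of the determinantal basis of the projected matrix have generating function proportional to $\partial_{ww^\top}\det(X+\sum y_\tau A_\tau)$ at $X=hI$. So their law is $\Phi(w,w)\P(F)/\E\Phi(w,w)$. The new row space has codimension one in the old one. By Lemma \ref{detfacts}(i), the new basis can be obtained from the old one by deleting one column. Hence the two expectations of $g$ differ by at most $1$.
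\end{proof}

\subsection{The Cost of the Interpolation}

\begin{prop}[\embolden{Interpolation Inequality}]\label{interp}
Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $BB^\top$. For every $h>0$,
$$W(T,O)\leq\sum_{i=1}^N\Big(\frac h{h+\lambda_i}+\frac h{h+D}+\Big|\log\frac{h+\lambda_i}{h+D}\Big|\Big)+\frac1h\int_0^1\sum_{\sigma\sim\sigma'}\E\abs{\Phi(\sigma,\sigma')}\,d\delta,$$
where the last sum is over ordered pairs.
\end{prop}
\begin{proof}
At $\delta=0$, $F$ is determinantal with kernel $B^\top(hI+BB^\top)^{-1}B$. By Lemma \ref{detfacts}(i) and (ii), it can be coupled as a subset of $T$, with $\E\abs{T\setminus F}\leq\sum_ih/(h+\lambda_i)$. At $\delta=1$, the determinant in \eqref{gen} factors over the ridges. So $F$ consists of the selections that define $O$, each discarded with probability $h/(h+D)$.

Let $g$ be $1$-Lipschitz, and extend it to multisets by ignoring multiplicity. Since $Z_F$ is multilinear in the matrices $A_\tau$, differentiating \eqref{law} gives
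\begin{align*}
\frac d{d\delta}\E g&=\frac1h\sum_\tau\E\,(g(F+\tau)-\E g)\tr(\dot A_\tau\Phi)\\
&=\frac1h\sum_\tau\E\,(g(F+\tau)-g(F))\tr(\dot A_\tau\Phi)+\frac1h\E\,(g-\E g)\tr((DI-BB^\top)\Phi).
\end{align*}
Here $-\dot A_\tau$ is the off-diagonal part of $B_\tau B_\tau^\top$. So the first term has absolute value at most $h^{-1}\sum_{\sigma\sim\sigma'}\E\abs{\Phi(\sigma,\sigma')}$. Applying \eqref{tilt} to the eigenvectors of $BB^\top$ bounds the second by
$$\sum_i\frac{\abs{D-\lambda_i}}{h+\delta D+\theta\lambda_i}.$$
Integrate over $\delta$ and use Kantorovich duality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We may assume $k\leq D$. Take $h\colonequals k^{1/3}D^{2/3}\geq k$. We have $\sum_i(\lambda_i-D)^2=ND(k-1)$, so at most $4Nk/D$ eigenvalues are smaller than $D/2$. Treating these separately, the first sum in Proposition \ref{interp} is
$$O\big(Nh/D+N\sqrt{k/D}+(Nk/D)\log(1+D/h)\big).$$
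In the same way, $\E\tr\Phi^2\leq\E\tr\Phi=\tr(hS^{-1})\leq6Nh/D$. There are at most $NDk$ pairs $\sigma\sim\sigma'$. By Cauchy--Schwarz, the integral term is therefore at most $N\sqrt{6k/h}$. All of these terms are $O(N(k/D)^{1/3})$.
\end{proof}

\section{Correlations Between Ridges}\label{seccor}

From now on $d\geq2$, and $B$ is the boundary matrix, so that $k=d+1$ and $D=n-d$. Fix $0<\epsilon<1/100$. Throughout this section, $n$ is large and
$$L\colonequals n^\epsilon,\qquad L^{100}\leq h\leq n,\qquad0<\delta\leq1,\qquad u\colonequals h/n,\qquad x\colonequals u/L.$$
The constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $\epsilon$. All estimates are uniform in $h$ and $\delta$.

\begin{prop}[\embolden{Main Estimate}]\label{main}
If $\sigma\sim\sigma'$, then $\E\abs{\Phi(\sigma,\sigma')}\lesssim L^{22}u/(n\delta)$.
\end{prop}

The proof has four steps. Lemma \ref{good} shows that $\Phi$ is nearly diagonal, and not too small, on most faces. Its error is stated in terms of a parameter $\Lambda$, which Lemma \ref{cov} then bounds. Lemma \ref{far} bounds the entries of $\Phi$ between ridges that differ in two vertices. Finally, we show that $\Phi$ is nearly constant, up to known signs, on the pairs of distinct ridges through a fixed set of $d-1$ vertices.

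\subsection{Preliminary Estimates}

The \textbf{star} of a $(d-1)$-element set $\rho$ is the set of ridges containing $\rho$. The coboundary $z_\rho$ of $\rho$ has entries $\pm1$ on this star and $0$ elsewhere. We use the standard identities
\begin{equation}\label{hodge}
B^\top z_\rho=0,\qquad BB^\top+\sum_\rho z_\rho z_\rho^\top=nI.
\end{equation}
The eigenvalues of $BB^\top$ are $n$ and $0$, the latter with multiplicity $\binom{n-1}{d-1}=dN/n$.

Permutations of $[n]$ preserve the law of $F$, and they act on $\Phi$ through signed permutation matrices. We refer to this as \emph{symmetry}. Since $\E\Phi=hS^{-1}$,
\begin{equation}\label{means}
u/2\leq\E p_\sigma\leq u+d/n,\qquad\E\Phi(z_\rho,z_\rho)\lesssim h/\delta.
\end{equation}
Call a quantity \textbf{negligible} if it is smaller than every fixed power of $1/n$.

\begin{lemma}[\embolden{A Typical Event}]\label{typ}
The event $\Omega$ on which the following hold has a complement of negligible probability.
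\begin{itemize}
\item[(a)] The sum of $p_\sigma$ over any star is at most $(1+L^{-30})h$.
\item[(b)] For every $(d-2)$-element set $\nu$ and every $J\subseteq[n]\setminus\nu$,
$$\sum_{a,b\in J,\ a\neq b}p_{\nu\cup\{a,b\}}\leq u\abs J^2+h\abs J/L.$$
\item[(c)] Every ridge lies in at most $\log^2n$ faces of $F$, counted with multiplicity.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal A$ be a set of ridges. By Lemma \ref{detfacts}(iii), $\abs{U\cap\mathcal A}$ is distributed as a sum of independent Bernoulli variables. By Jensen's inequality, its conditional expectation $\sum_{\sigma\in\mathcal A}p_\sigma$ satisfies the same Chernoff bounds. By \eqref{means}, a given star violates (a) with probability at most $e^{-\gamma hL^{-60}}$, and a given pair $\nu,J$ violates (b) with probability at most $e^{-\gamma h\abs J/L^2}$, for a constant $\gamma>0$. The count in (c) is also a Bernoulli sum, and its mean is $O(1)$ by \eqref{palm}. Union bounds finish the proof.
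\end{proof}

We apply $\Omega$ only to random variables bounded by a fixed power of $n$. The resulting negligible errors are absorbed by the other terms in each final bound, and we omit them.

Here are two consequences of (a). First, suppose that $H(F)\geq0$ is invariant under the permutations fixing a bounded set $J$ pointwise, and that $\sigma$ has a vertex outside $J$. Averaging over that vertex gives
\begin{equation}\label{av}
\E\,p_\sigma H\leq(1+2L^{-30})\,u\,\E H.
\end{equation}
Second, call a vertex $w\notin\sigma$ \textbf{light for $\sigma$} if every ridge $\sigma'\neq\sigma$ of $\sigma\cup\{w\}$ has $p_{\sigma'}\leq20du$. As $w$ varies, these ridges lie in $d$ stars. So on $\Omega$, all but $n/10$ of the vertices outside $\sigma$ are light for $\sigma$.

For any $\sigma\sim\sigma'$, define
$$\Lambda\colonequals\frac un+\E\frac{c(\sigma,\sigma')}{p_\sigma+u}.$$
By symmetry and \eqref{ward}, the last expectation is $O(1/n)$. For distinct nonadjacent ridges it is $O(1/n^2)$. Therefore
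\begin{equation}\label{lam}
\Lambda\lesssim\frac1n,\qquad\text{and}\qquad\E\frac{c(\sigma,\sigma')}{p_\sigma+u}\lesssim\Lambda\quad\text{for all }\sigma\neq\sigma'.
\end{equation}
The next lemma replaces \eqref{av} when $\sigma$ has no vertex to average over.

\begin{lemma}[\embolden{Removing a Weight}]\label{weight}
Let $J\supseteq\sigma$ be a set of bounded size, and let $\tau=\sigma\cup\{w\}$ with $w\notin J$. Let $H,H'$ be $[0,1]$-valued functions of $F$ that are invariant under the permutations fixing $J$ pointwise. Then
$$\E\,p_\sigma H\lesssim u\,\E H+u\log^2n\;\E H'+\E\,p_\tau\big(H(F)-H'(F+\tau)\big)_+.$$
\end{lemma}
\begin{proof}
We have $p_\tau\geq p_\sigma-2\sum\abs{\Phi(\sigma,\sigma')}$, where the sum is over the other ridges of $\tau$. By \eqref{ward}, the average of this sum over $w$ is $O(\sqrt{p_\sigma/n})$, which is $o(p_\sigma)$ when $p_\sigma\geq u$. Hence $p_\sigma$ is at most $u$ plus twice the average of $p_\tau$. By symmetry, $\E p_\sigma H\leq u\E H+2\E p_\tau H$. Finally, \eqref{palm} and Lemma \ref{typ}(c) give $\E p_\tau H'(F+\tau)\lesssim u\log^2n\;\E H'$.
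\end{proof}

\subsection{Most Faces Are Good}

Call two distinct ridges \textbf{correlated} if
$$\abs{\Phi(\sigma,\sigma')}>L^{-1}\sqrt{(p_\sigma+x)(p_{\sigma'}+x)}.$$
Call a face $\tau$ \textbf{good} if no two of its ridges are correlated and $p_\sigma\geq x$ for all $\sigma\subset\tau$. Otherwise call it \textbf{bad}. Put $s_\tau\colonequals\sum_{\sigma\subset\tau}p_\sigma$. We always have $p_\tau\leq ks_\tau$. If $\tau$ is good and $w$ is supported on its ridges, then
\begin{equation}\label{goodeq}
\Phi(w,w)\geq\frac12\sum_\sigma p_\sigma w_\sigma^2,\qquad p_\tau\geq\frac{s_\tau}2\gtrsim\frac{s_\tau+u}L.
\end{equation}

\begin{lemma}\label{good}
For every face $\tau$, we have $\E(s_\tau+u)1_{\{\tau\ \mathrm{bad}\}}\lesssim L^5\Lambda$.
\end{lemma}
\begin{proof}
\textbf{Correlated pairs}. Let $\sigma',\sigma''$ be distinct ridges of $\tau$. Let $H$ be the indicator that they are correlated, and let $H'$ be the same indicator with the threshold halved. By \eqref{ward},
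$$H\leq H'\leq\frac{4L^4c(\sigma',\sigma'')}{(p_{\sigma'}+u)(p_{\sigma''}+u)}.$$
So $\E(p_{\sigma'}+p_{\sigma''}+u)H'\lesssim L^4\Lambda$.

For a third ridge $\sigma$ of $\tau$, apply Lemma \ref{weight} with $J=\tau$, and call the auxiliary face $\tau^*$. Adding $\tau^*$ lowers the diagonal of $\Phi$. Hence Lemma \ref{alg}(iii) gives
$$p_{\tau^*}\big(H(F)-H'(F+\tau^*)\big)_+\leq\frac{2L^2\abs{\Gamma(A_{\tau^*})(\sigma',\sigma'')}}{\sqrt{(p_{\sigma'}+u)(p_{\sigma''}+u)}}.$$
By \eqref{gcs} and \eqref{lam}, the right side has mean $O(L^2\Lambda)$. We conclude that
\begin{equation}\label{corr}
\E(s_\tau+u)H\lesssim L^5\Lambda.
\end{equation}

\textbf{A recursion for small diagonal entries}. Let $y=2\cdot8^ix$ for an integer $0\leq i\leq\lceil1/\epsilon\rceil$. Put $\phi(t)\colonequals(1-t/y)_+$ and $\pi(y)\colonequals\E\phi(p_\sigma)$. Fix $\sigma\subset\tau$, and write $p\colonequals p_\sigma$ and $s\colonequals s_\tau-p$. By \eqref{d1}, \eqref{palm} and symmetry,
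\begin{equation}\label{rec}
\E(1-p)\phi(p)=\frac{n-d}h\,\E\,(A_\tau\Phi)(\sigma,\sigma)\,\phi(p^+).
\end{equation}
Let $\mathcal B$ be the event that two ridges of $\tau$ are correlated, or that $c(\sigma,\sigma')>L^{-1}(p+x)(p_{\sigma'}+x)$ for another ridge $\sigma'$ of $\tau$. By \eqref{corr} and \eqref{lam}, $\E(p+u)1_{\mathcal B}\lesssim L^5\Lambda$.

Let $A'$ be $A_\tau$ with row and column $\sigma$ set to zero. Since $M_{e_\sigma}e_\sigma=0$,
$$p_\tau p^+=\tr(M_{e_\sigma}A')=p\tr(A'\Phi)-\tr(A'\Gamma_{e_\sigma}).$$
Suppose that $\mathcal B$ fails and $p\geq x$. Then the right side is at least $ps-O(1/L)\,p(s+x)$, and $0<p_\tau\leq(1+O(1/L))(p+s)$. So
$$p^+\geq(1-O(1/L))\frac{ps}{p+s}-O(x/L).$$
Let $\mathcal C$ be the event $\min(p,s)<4y$. Outside $\mathcal B\cup\mathcal C$, we get $\phi(p^+)=0$. Since $ps/(p+s)\geq\min(s,y)-y^2/p$, we also get
$$p\,\phi(p^+)\leq p\,\phi(s)+O(1/L)(p+u)1_{\mathcal C}\qquad\text{outside }\mathcal B.$$
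This last inequality holds trivially when $p<x$. Next, \eqref{ward} gives
$$(A_\tau\Phi)(\sigma,\sigma)\leq p+\frac{d(p+u)}L+L\sum_{\sigma'\subset\tau,\ \sigma'\neq\sigma}\frac{c(\sigma,\sigma')}{p+u},$$
and \eqref{av} gives $\E(p+u)1_{\mathcal C}\lesssim u\pi(8y)$. Also $\E p\phi(p)\leq y\pi(y)\lesssim\pi(8y)/L$. Substituting these bounds into \eqref{rec},
\begin{equation}\label{rec2}
\pi(y)\leq\frac{n-d}h\,\E\,p\,\phi(s)+O\big(\pi(8y)/L+L^5\Lambda/u\big).
\end{equation}

Since $d\geq2$, we can write $\tau=\nu\cup\{a,b,w\}$ and $\sigma=\nu\cup\{a,b\}$, with $\abs\nu=d-2$. Setting $\rho=\nu\cup\{w\}$, we have $\phi(s)\leq\phi(p_{\rho\cup\{a\}})\phi(p_{\rho\cup\{b\}})$. Let $m_\rho$ be the average of $\phi(p_{\sigma'})$ over the star of $\rho$, and let $m$ be its average over all ridges. Apply Lemma \ref{typ}(b) to the random set containing each $a\notin\rho$ independently with probability $\phi(p_{\rho\cup\{a\}})$. Together with symmetry and Lemma \ref{johnson}, this yields
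$$\frac{n-d}h\,\E\,p\,\phi(s)\leq\E m_\rho^2+\frac{2\pi(y)}L\leq\pi(y)-\frac{\E m(1-m)}d+\frac{2\pi(y)}L.$$
So \eqref{rec2} becomes
\begin{equation}\label{rec3}
\E m(1-m)\lesssim\pi(8y)/L+L^5\Lambda/u.
\end{equation}

\textbf{Solving the recursion}. By Lemma \ref{alg}(iii), removing one face changes $m$ by at most $1/(Ny)$. Any two admissible multisets are joined through their intersection, so $m$ is a $1/(Ny)$-Lipschitz function of the determinantal basis. Since $Ny^2\gtrsim(h/L)^2$, Lemma \ref{detfacts}(iv) shows that $\abs{m-\pi(y)}\leq1/L$ outside an event of negligible probability.

The right side of \eqref{rec3} is $O(1/L)$ by \eqref{lam}. Hence $\pi(y)(1-\pi(y))\lesssim1/L$ for every $h\in[L^{100},n]$. For fixed $n,\delta,i$, the number $\pi(y)$ depends continuously on $h$. At $h=n$, it is at most $1-\E p_\sigma\leq1/2$. It follows that $\pi(y)\lesssim1/L$ on the whole interval. Thus $m\leq1/2$ outside an event of negligible probability, and \eqref{rec3} gives
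$$\pi(y)\lesssim\pi(8y)/L+L^5\Lambda/u.$$
Iterate this inequality $\lceil1/\epsilon\rceil$ times. Since $\Lambda/u\geq1/n$, we obtain $\P(p_\sigma<x)\leq2\pi(2x)\lesssim L^5\Lambda/u$. By \eqref{av}, $\E(s_\tau+u)1_{\{p_\sigma<x\}}\lesssim L^5\Lambda$. Together with \eqref{corr}, this proves the lemma.
\end{proof}

\subsection{Covariances Within a Star}\label{secstar}

Fix a $(d-1)$-element set $\rho$. For $a\notin\rho$, write
$$\sigma_a\colonequals\rho\cup\{a\},\qquad p_a\colonequals p_{\sigma_a},\qquad\he_a\colonequals z_\rho(\sigma_a)e_{\sigma_a},$$
so that $z_\rho=\sum_a\he_a$. A face $\tau=\rho\cup\{a,b\}$ has $d-1\geq1$ ridges outside the star, which we call its \textbf{sides}. A side determines $\tau$. By \eqref{hodge},
\begin{equation}\label{side}
\pm B_\tau=\he_a-\he_b+r,
\end{equation}
where $r$ has entries $\pm1$ on the sides and $0$ elsewhere.

\begin{lemma}\label{cov}
$\Lambda\lesssim Lu/(n\delta)$.
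\end{lemma}
\begin{proof}
Let $Y=Y_\rho$ be the coordinate projection onto the star, and write $\Gamma\colonequals\Gamma(Y)$. Then $0\preceq\Gamma\preceq\Phi$ and $\E\tr\Gamma=\E\sum_ap_a\lesssim h$. Put $t_\tau\colonequals\tr(A_\tau\Gamma)/p_\tau\in[0,1]$.

\textbf{An energy bound}. By Lemma \ref{alg}(iii), $\tr(\Phi^\tau Y)=\tr(\Phi Y)+t_\tau^\tau$. Subtracting $\tr(\Phi Y)$ times \eqref{d1} from \eqref{d2} therefore gives
$$\sum_{\tau\in F}\big[A_\tau(\Gamma-t_\tau\Phi)/p_\tau\big]^\tau=Y\Phi-\Gamma.$$
Multiply by $Y$ and take the trace. Only faces containing $\rho$ contribute, and the right side is at most $\sum_ap_a$. Using $\tr(A_\tau(\Gamma-t_\tau\Phi))=0$ and \eqref{palm}, we get
\begin{equation}\label{flux}
\E\sum_{\tau\supset\rho}t_\tau\tr((I-Y)A_\tau\Phi)\leq O(h^2)+\E\sum_{\tau\supset\rho}\tr((I-Y)A_\tau\Gamma).
\end{equation}

On the right, write $A_\tau=A_\tau(I-Y)+A_\tau Y$. The first part contributes $O(\E\tr\Gamma)=O(h)$. In the second part we may sum over all faces. By \eqref{hodge}, it contributes
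$$-\theta\,\E\sum_{\rho'}\Gamma(Yz_{\rho'},(I-Y)z_{\rho'}).$$
Only those $\rho'$ with $\abs{\rho\cup\rho'}=d$ contribute, and for them $Yz_{\rho'}=\pm e_{\rho\cup\rho'}$. Summing over these $\rho'$, symmetry and $\sum_{\rho'}Y_{\rho'}\preceq dI$ give
$$\E\sum_{\rho'}\Gamma(Y_\rho)(z_{\rho'},z_{\rho'})=\E\sum_{\rho'}\Gamma(Y_{\rho'})(z_\rho,z_\rho)\leq d\,\E\Phi(z_\rho,z_\rho)\lesssim h/\delta.$$
By Cauchy--Schwarz, the right side of \eqref{flux} is $O(h^2+h/\sqrt\delta)$.

On the left, $\tr((I-Y)A_\tau\Phi)$ is the sum of $(A_\tau\Phi)(\sigma,\sigma)$ over the sides $\sigma$. It is always $O(s_\tau)$ in absolute value. If $\tau$ is good, then the inequality $\abs{\Phi(\sigma,\sigma')}\leq p_\sigma/(2d)+d\,c(\sigma,\sigma')/p_\sigma$ shows that it is at least
$$\frac x2-O(L)\sum_{\sigma,\sigma'\subset\tau,\ \sigma\neq\sigma'}\frac{c(\sigma,\sigma')}{p_\sigma+u}.$$
By Lemma \ref{good} and $p_\tau\leq ks_\tau$, we conclude that
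\begin{equation}\label{energy}
x\,\E\sum_{\tau\supset\rho}\frac{\tr(A_\tau\Gamma)}{s_\tau+u}\lesssim h^2+\frac h{\sqrt\delta}+L^5n^2\Lambda.
\end{equation}

\textbf{A Poincar\'e inequality}. Write $\|w\|_\Gamma^2\colonequals\Gamma(w,w)$ and
$$\mathcal E\colonequals\sum_a\ \sum_{b\text{ light for }\sigma_a}\frac{\|\he_a-\he_b\|_\Gamma^2}{p_a+u}.$$
By \eqref{side} and $\max(\theta,\delta)\geq1/2$, we have $\|\he_a-\he_b\|_\Gamma^2\lesssim\tr(A_\tau\Gamma)+\|r\|_\Gamma^2$. If $b$ is light for $\sigma_a$, then $s_\tau+u\lesssim p_a+u$. Hence
\begin{equation}\label{energy2}
\mathcal E\lesssim\sum_{\tau\supset\rho}\frac{\tr(A_\tau\Gamma)}{s_\tau+u}+\frac{\tr\Gamma}u.
\end{equation}

Work on $\Omega$. Let $J\colonequals\{a\notin\rho\colon p_a\leq20du\}$, and let $v$ be the average of $\he_a$ over $J$. Every vertex that is light for some $\sigma_a$ belongs to $J$. Any two ridges of the star have at least $n/2$ light vertices in common. Comparing two elements of $J$ through these vertices gives $\sum_{b\in J}\|\he_b-v\|_\Gamma^2\lesssim u\mathcal E/n$. Comparing an arbitrary $a$ with its light vertices then gives
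$$\sum_a\frac{\|\he_a-v\|_\Gamma^2}{p_a+u}\lesssim\frac{\mathcal E}n.$$
Since $\sum_a(p_a+u)\lesssim h$, Cauchy--Schwarz gives $\|z_\rho-(n-d+1)v\|_\Gamma^2\lesssim u\mathcal E$. Combining these two bounds,
$$\sum_a\frac{\|\he_a\|_\Gamma^2}{p_a+u}\lesssim\frac{\mathcal E}n+\frac{\Phi(z_\rho,z_\rho)}h.$$
Now $\|\he_a\|_\Gamma^2=\sum_bc(\sigma_a,\sigma_b)$. Taking expectations and using \eqref{means}, \eqref{energy} and \eqref{energy2},
$$n^2\Lambda\lesssim h+\frac1\delta+\frac Lh\Big(h^2+\frac h{\sqrt\delta}+L^5n^2\Lambda\Big).$$
Since $L^6/h=o(1)$, the last term can be absorbed on the left. So $n^2\Lambda\lesssim Lh/\delta$.
\end{proof}

\subsection{Ridges at Distance Two}

At $\delta=0$, the matrix $\Phi$ is a projection. We next show that the averaging in its definition shrinks its columns when $\delta>0$.

\begin{lemma}\label{far}
If $\abs{\sigma\cap\sigma'}=d-2$, then $\E\abs{\Phi(\sigma,\sigma')}\lesssim Lu/(n\delta)$.
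\end{lemma}
\begin{proof}
Multiply \eqref{d1} by $\Phi$, take the trace, and apply \eqref{palm}. This gives
$$\frac1h\sum_\tau\E\tr(\Phi^+A_\tau\Phi)=\E\tr(\Phi-\Phi^2)\lesssim Nu.$$
By symmetry, $\Theta\colonequals\tr(\Phi^+A_\tau\Phi)$ satisfies $\E\Theta\lesssim u^2$ for each face $\tau$.

Define $Q(v,w)\colonequals M_w(v,\Phi v)+M_v(w,\Phi w)$. By Lemma \ref{alg}(ii), $Q(v,w+tv)=Q(v,w)$. The matrix $\Gamma_w$ is positive semidefinite with trace $\Phi(w,w)$, so
$$\abs{\Gamma_w(v,\Phi v)}\leq\tfrac12\Gamma_w(v,v)+\tfrac12\Phi(w,w)\|\Phi v\|^2.$$
Using this twice, along with $\Gamma_w(v,v)=\Gamma_v(w,w)$, we get
\begin{equation}\label{qlow}
Q(v,w)\geq\tfrac12\Phi(w,w)\|\Phi v\|^2-\Gamma_v(w,w).
\end{equation}

For $\sigma\subset\tau$, let $B_{\tau,\sigma}$ be $B_\tau$ with its $\sigma$ entry set to zero. Expand both copies of $A_\tau$ in $p_\tau\Theta=\tr(M(A_\tau)A_\tau\Phi)$ into rank one summands. Since $M_vv=0$,
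$$p_\tau\Theta=\theta\delta\sum_{\sigma\subset\tau}Q(e_\sigma,B_{\tau,\sigma})+\delta^2\sum_{\{\sigma_1,\sigma_2\}}Q(e_{\sigma_1},e_{\sigma_2}),$$
where the last sum is over pairs of distinct ridges of $\tau$. Fix $\sigma\subset\tau$. If $\tau$ is good, then \eqref{goodeq}, \eqref{qlow} and $\theta\delta+\delta^2=\delta$ give
$$\Theta\geq\frac{\delta x\|\Phi e_\sigma\|^2}{4k(s_\tau+u)}-O(L)\sum_{\{\sigma_1,\sigma_2\}}\frac{c(\sigma_1,\sigma_2)}{s_\tau+u}.$$
For any $\tau$, we have $\abs\Theta\leq p_\tau$ and $\|\Phi e_\sigma\|^2\leq p_\sigma$, because $0\preceq\Phi^+\preceq\Phi\preceq I$. So Lemmas \ref{good} and \ref{cov} give
$$\delta x\,\E\frac{\|\Phi e_\sigma\|^2}{s_\tau+u}\lesssim u^2+L^5\Lambda\lesssim\frac{u^2}\delta.$$
Average over $\tau=\sigma\cup\{w\}$, keeping only the light $w$. We obtain $\E[\|\Phi e_\sigma\|^2/(p_\sigma+u)]\lesssim Lu/\delta^2$. By Cauchy--Schwarz, $\E\|\Phi e_\sigma\|\lesssim\sqrt L\,u/\delta$. The number of ridges $\sigma'$ as in the statement has order $n^2$, so symmetry gives $\E\abs{\Phi(\sigma,\sigma')}\lesssim\E\|\Phi e_\sigma\|/n$.
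\end{proof}

\subsection{Adjacent Ridges}\label{secadj}

\begin{proof}[Proof of Proposition \ref{main}]
We keep the notation of Section \ref{secstar}. Fix distinct vertices $a,o\notin\rho$. For $b\notin\rho$, put $\psi_b\colonequals\Phi(\he_b,\he_o)$, and let
$$\alpha\colonequals\E\abs{\psi_a},\qquad\kappa\colonequals\frac{Lu}{n\delta}.$$
We know that $\Lambda\lesssim\kappa$, and we must show that $\alpha\lesssim L^{21}\kappa$.

\textbf{Two identities}. For $\tau=\rho\cup\{a,b\}$, let $B'\colonequals-\he_b+r$, with $r$ as in \eqref{side}. Let $A'$ be $A_\tau$ with row and column $\sigma_a$ set to zero, and let $p'\colonequals\tr(A'\Phi)$. Then $p_\tau=p_a+p'+2\theta\Phi(\he_a,B')$, and
$$-\theta M_{\he_a}(B',\he_o)=\theta p_a\psi_b+E_\tau,\qquad\text{where}\quad E_\tau\colonequals\theta\,\Gamma_{\he_a}(B',\he_o)-\theta p_a\Phi(r,\he_o).$$
Take $Y=\he_a\he_a^\top$ in \eqref{d2} and evaluate at $(\he_a,\he_o)$. Since $M_{\he_a}\he_a=0$, this gives
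\begin{equation}\label{harm}
\psi_a=\sum_{\tau\in F,\ \tau\supset\sigma_a}\Big[\frac{\theta p_a\psi_b+E_\tau}{p_\tau}\Big]^\tau.
\end{equation}
By Lemma \ref{alg}(ii) and (iii), $p_\tau\Phi^+\he_a=M(A')\he_a-\theta M_{\he_a}B'$. Pairing with $\he_o$ and rearranging,
\begin{equation}\label{diff}
p'(\psi_a-\theta\psi_b)=p_\tau(\psi_a^+-\theta\psi_b)-E_\tau+2\theta^2\Phi(\he_a,B')\psi_b+\Gamma(A')(\he_a,\he_o).
\end{equation}

\textbf{The error term}. Suppose $b\neq o$. We claim that
\begin{equation}\label{err}
\E\abs{E_\tau}\lesssim Lu\kappa.
\end{equation}
Consider ridges $\sigma_1,\sigma_2,\sigma',\sigma''$ such that each of $\sigma',\sigma''$ has a vertex lying in none of the other three. By Cauchy--Schwarz, \eqref{av} and \eqref{lam},
\begin{equation}\label{four}
\begin{aligned}
&\E\sqrt{c(\sigma_1,\sigma')c(\sigma_2,\sigma'')}\\
&\qquad\leq\Big(\E\,c(\sigma_1,\sigma')\frac{p_{\sigma''}+u}{p_{\sigma'}+u}\Big)^{1/2}\Big(\E\,c(\sigma_2,\sigma'')\frac{p_{\sigma'}+u}{p_{\sigma''}+u}\Big)^{1/2}\lesssim u\Lambda.
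\end{aligned}
\end{equation}
Every ridge in the support of $B'$ contains $b$, so \eqref{four} bounds the first term of $E_\tau$.

For the second term, let $\sigma'$ be a side of $\tau$. Then $\abs{\sigma'\cap\sigma_o}=d-2$. Apply Lemma \ref{weight} to $\sigma_a$, with $J=\tau\cup\{o\}$, $H=H'=\abs{\Phi(\sigma',\sigma_o)}$ and auxiliary face $\tau^*$. By Lemma \ref{far},
$$\E\,p_a\abs{\Phi(\sigma',\sigma_o)}\lesssim u\kappa\log^2n+\E\abs{\Gamma(A_{\tau^*})(\sigma',\sigma_o)}.$$
The last term is $O(u\Lambda)$ by \eqref{gcs} and \eqref{four}. This proves \eqref{err}.

\textbf{An approximate mean value property}. Below, $\sum_\tau$ runs over the faces $\tau=\rho\cup\{a,b\}$ of $F$. Put $\beta_\tau\colonequals\theta\psi_b^\tau$. Put $w_\tau\colonequals p_a^\tau/p_\tau^\tau$ if $b\neq o$ and $\tau$ is good for $F-\tau$, and $w_\tau\colonequals0$ otherwise. We claim that
\begin{equation}\label{mv}
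\E\Big|\psi_a-\sum_\tau w_\tau\beta_\tau\Big|\lesssim L^3\kappa,\qquad\E\Big(\sum_\tau w_\tau-1\Big)_+\abs{\psi_a}\lesssim L^3\kappa.
\end{equation}

For the first bound, apply \eqref{palm} to the remaining terms of \eqref{harm}. When $b=o$, the numerator is $O(p_a(s_\tau-p_a))$ by \eqref{ward}, so this face contributes $O(u^2/h)=O(u/n)$. When $b\neq o$, use \eqref{err} together with
$$\E\,p_a\abs{\psi_b}1_{\{\tau\ \mathrm{bad}\}}\leq\big(\E\,p_a(p_o+u)1_{\{\tau\ \mathrm{bad}\}}\big)^{1/2}\Big(\E\frac{p_a\psi_b^2}{p_o+u}\Big)^{1/2}\lesssim L^3u\Lambda,$$
which follows from \eqref{av} and Lemma \ref{good}.

For the second bound, put $\xi_\tau\colonequals\abs{w_\tau-(A_\tau\Phi^\tau)(\sigma_a,\sigma_a)/p^\tau_\tau}$. By \eqref{d1}, $\sum_\tau w_\tau-1\leq\sum_\tau\xi_\tau$. Regard $\xi_\tau$ as a function of $F-\tau$, and drop the superscripts. If $w_\tau\neq0$, then $p_\tau\xi_\tau^2\leq\Phi(\he_a,B')^2/p_\tau\lesssim L\Phi(\he_a,B')^2/(p_a+u)$. If $w_\tau=0$, then $p_\tau\xi_\tau^2\leq p_a$, because Cauchy--Schwarz gives $(A_\tau\Phi)(\sigma_a,\sigma_a)^2\leq p_ap_\tau$. So \eqref{palm}, the inequality $p_o^+\leq p_o$, \eqref{av} and Lemma \ref{good} give
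$$\E\sum_\tau\xi_\tau^2(p_o+u)\lesssim L^5\Lambda,$$
where the face with $b=o$ again contributes $O(u/n)$. By Lemma \ref{typ}(c), $\E\sum_\tau\psi_a^2/(p_o+u)\lesssim\Lambda\log^2n$. Cauchy--Schwarz now completes the proof of \eqref{mv}.

If $\theta\leq1/2$, then \eqref{mv}, \eqref{palm} and \eqref{av} give $\alpha\leq\frac12(1+2L^{-30})\alpha+O(L^3\kappa)$, and we are done. Assume from now on that $\theta>1/2$.

\textbf{Near equality in Jensen's inequality}. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(t)=1/(\kappa+\abs t)$. This function is even and convex. On $[-1,1]$, it satisfies $\abs{\Psi'}\lesssim\log n$ and $0\leq t\Psi'(t)-\Psi(t)\leq\abs t$. Moreover,
$$\mathcal D(s,t)\colonequals\Psi(s)-\Psi(t)-\Psi'(t)(s-t)\geq\frac{(s-t)^2}{2(\kappa+\abs s+\abs t)}.$$
We have the identity
\begin{align*}
\sum_\tau w_\tau\mathcal D(\beta_\tau,\psi_a)={}&\sum_\tau w_\tau\Psi(\beta_\tau)-\Psi(\psi_a)-\Psi'(\psi_a)\Big(\sum_\tau w_\tau\beta_\tau-\psi_a\Big)\\
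&+\Big(\sum_\tau w_\tau-1\Big)\big(\psi_a\Psi'(\psi_a)-\Psi(\psi_a)\big).
\end{align*}
By \eqref{palm}, \eqref{av} and symmetry, $\E\sum_\tau w_\tau\Psi(\beta_\tau)\leq(1+2L^{-30})\E\Psi(\psi_a)$. Also $\E\Psi(\psi_a)\lesssim\alpha\log n$. Put $\alpha'\colonequals\alpha+L^{33}\kappa$. By \eqref{mv}, the left side of the identity has mean $O(L^{-29}\alpha')$.

Now fix $b\notin\rho\cup\{a,o\}$ and $\tau=\rho\cup\{a,b\}$. By \eqref{palm} and symmetry,
$$\E\,p_a\mathcal D(\theta\psi_b,\psi_a^+)1_{\{\tau\ \mathrm{good}\}}\lesssim uL^{-29}\alpha'.$$
On a good face $p_a\leq2p_\tau$. So \eqref{av}, \eqref{palm} and Lemma \ref{typ}(c) give
$$\E\,p_a(\kappa+\abs{\psi_b}+\abs{\psi_a^+})1_{\{\tau\ \mathrm{good}\}}\lesssim u\alpha'\log^2n.$$
On a good face we also have $p_a\geq u/L$. By Cauchy--Schwarz,
\begin{equation}\label{jensen}
\E\abs{\psi_a^+-\theta\psi_b}1_{\{\tau\ \mathrm{good}\}}\lesssim L^{-13}\alpha'.
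\end{equation}

\textbf{The entries on the star are nearly constant}. Suppose that $\tau$ is good and that $a$ is light for $\sigma_b$. Then $p_a\lesssim u$, $p_\tau\lesssim p_b+u$ and $p'\gtrsim(p_b+u)/L$. The last two terms of \eqref{diff} are bounded by a constant times a sum of terms $\sqrt{c(\sigma_a,\sigma_1)c(\sigma_2,\sigma_o)}$, where $\sigma_1\neq\sigma_a$ and $\sigma_2$ are ridges of $\tau$. On the present event, each such term has expectation at most
$$\big(\E\,c(\sigma_a,\sigma_1)(p_o+u)1_{\{p_a\leq20du\}}\big)^{1/2}\Big(\E\frac{c(\sigma_2,\sigma_o)}{p_o+u}\Big)^{1/2}\lesssim u\Lambda.$$
For bad faces, Cauchy--Schwarz, \eqref{av} and Lemma \ref{good} give
$$\E(\abs{\psi_a}+\abs{\psi_b})1_{\{\tau\ \mathrm{bad}\}}\lesssim\sqrt{\Lambda u\,\P(\tau\text{ bad})}\lesssim L^3\Lambda.$$
Dividing \eqref{diff} by $p'$ and using \eqref{err} and \eqref{jensen}, we conclude that
$$\E\abs{\psi_a-\theta\psi_b}1_{\{a\text{ light for }\sigma_b\}}\lesssim L^{-12}\alpha'.$$

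On $\Omega$, any two ridges $\sigma_b,\sigma_{b'}$ have at least $n/2$ common light vertices other than $o$. Averaging over them gives $\E\abs{\psi_b-\psi_{b'}}\lesssim L^{-12}\alpha'$ for $b,b'\neq o$. Since $o$ was arbitrary and $\Phi$ is symmetric, we can change one vertex at a time to obtain
$$\E\abs{\Phi(\he_a,\he_o)-\Phi(\he_b,\he_{b'})}\lesssim L^{-12}\alpha'\qquad\text{for all distinct }b,b'\notin\rho.$$
Finally, $\sum_{b\neq b'}\Phi(\he_b,\he_{b'})=\Phi(z_\rho,z_\rho)-\sum_bp_b$, which has expected absolute value $O(h/\delta)$ by \eqref{means}. Averaging over $b\neq b'$,
$$\alpha\lesssim L^{-12}(\alpha+L^{33}\kappa)+\frac u{n\delta}.$$
Hence $\alpha\lesssim L^{21}\kappa$.
\end{proof}

\section{Inequalities From Mappings to Hypertrees}\label{sectrans}

\begin{proof}[Proof of Theorem \ref{thm2}]
Use the notation of Section \ref{seccor}, with $h=L^{100}$. The first sum in Proposition \ref{interp} is $O(n^{d-1}(h+\log n))$. For $\sigma\sim\sigma'$, Proposition \ref{main} and \eqref{means} give
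$$\E\abs{\Phi(\sigma,\sigma')}\lesssim u\min\big(1,L^{22}/(n\delta)\big).$$
There are $O(nN)$ such pairs, so the integral term is $O(L^{22}n^{d-1}\log n)$. Therefore $W(T,O)\lesssim n^{d-1+100\epsilon}$, and $\epsilon>0$ can be taken arbitrarily small. Resampling $f(\sigma)$ outside $\sigma$ whenever $f(\sigma)\in\sigma$ shows that $W(G(f),O)\leq dN/n$. This proves both upper bounds.

A given face belongs to $G(f)$ with probability $1-(1-\frac1n)^{d+1}$, and to $O$ with probability $1-(1-\frac1{n-d})^{d+1}$. Hence
\begin{equation}\label{size}
\E\abs{G(f)}=\abs T\Big(1-\frac d{2n}+O(n^{-2})\Big),\qquad\E\abs O=\abs T\Big(1+\frac d{2n}+O(n^{-2})\Big).
\end{equation}
Since $\abs T=\binom{n-1}d$, the lower bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mainapp}]
The first claim follows from Theorem \ref{thm2} and Lemma \ref{detfacts}(iv). For the second, couple $O$ and $T$ optimally. The boundary matrix of $O$ has rank at least $\abs{O\cap T}$. So $\dim H_d(O;\Q)\leq\abs{O\setminus T}$ and $\dim H_{d-1}(O;\Q)\leq\abs{T\setminus O}$.
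\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Join a mapping $f$ to a rooted hypertree if their complexes differ in at most $n^{d-1+\epsilon}$ faces. Both sides of this bipartite graph have $n^N$ vertices. Let $\eta\colonequals\exp(-n^{d-2+\epsilon})$.

Suppose that $\mathcal A$ contains at least a fraction $\eta$ of the mappings, and put $g(X)\colonequals\min_{f'\in\mathcal A}\abs{X\Delta G(f')}$. Changing one value of $f$ changes $g(G(f))$ by at most $2$, and $g(G(f))=0$ with probability at least $\eta$. By Lemma \ref{mcd}, $\E g(G(f))\leq\sqrt{2N\log(1/\eta)}$. Corollary \ref{mainapp}, applied with $\epsilon/2$, shows that with probability at least $1-\eta$,
$$g(T)\leq n^{d-1+\epsilon/2}+\sqrt{2N\log(1/\eta)}+\sqrt{8N\log(2/\eta)}\leq n^{d-1+\epsilon}.$$
So $\mathcal A$ has at least $(1-\eta)n^N$ neighbors.

It follows that every set $\mathcal A$ of mappings has at least $\abs{\mathcal A}-\eta n^N$ neighbors. By the defect form of Hall's theorem, some matching covers all but $\eta n^N$ mappings. Extend it arbitrarily to a bijection $R$.

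For the last claim, resampling one value of $f$ changes $\abs{G(f)}$ by at most $1$, and changes it at all with probability $O(1/n)$. By the Efron--Stein inequality, $\abs{G(f)}$ has variance $O(n^{d-1})$. Now use \eqref{size} and Chebyshev's inequality.
\end{proof}

\section{Concentration Inequalities and Other Known Results}\label{secconc}

\begin{lemma}[\embolden{Determinantal Measures}]\label{detfacts}
\hfill
\begin{itemize}
\item[(i)] \cite[Theorem 6.2]{lyons} If the row space of $V'$ is contained in that of $V$, then their determinantal bases can be coupled so that the first is a subset of the second.
\item[(ii)] \cite[Theorem 7]{hkpv} A determinantal process with kernel $\sum_i\mu_iw_iw_i^\top$, where the $w_i$ are orthonormal, is a mixture of the processes with kernels $\sum_iI_iw_iw_i^\top$. Here the $I_i$ are independent Bernoulli variables with means $\mu_i$.
\item[(iii)] \cite{hkpv} The number of columns of a determinantal basis that lie in a fixed set is distributed as a sum of independent Bernoulli variables.
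\item[(iv)] \cite{pp} If $J$ is a determinantal basis of size $r$ and $g$ is $1$-Lipschitz, then
$$\P(\abs{g(J)-\E g(J)}>s)\leq2e^{-s^2/(8r)},\qquad\forall\,s>0.$$
\end{itemize}
\end{lemma}

\begin{lemma}[\embolden{Bounded Differences}, {\cite{mcd}}]\label{mcd}
Let $X$ be a function of $N$ independent random variables that changes by at most $2$ when one of them changes. Then $\P(X\leq\E X-s)\leq e^{-s^2/(2N)}$ for all $s>0$.
\end{lemma}

A real polynomial is \textbf{stable} if it is nonzero whenever all of its variables have positive imaginary part.

\begin{lemma}[\embolden{Stable Polynomials}, {\cite{bb,branden}}]\label{stable}
If $K_1,\ldots,K_m$ are positive semidefinite, then $\det(I+\sum_iy_iK_i)$ is stable. Differentiating a stable polynomial in one variable, or setting a variable equal to zero, gives a stable polynomial or zero. If $1+as+bt+cst$ is stable in $s,t$, then $c\leq ab$.
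\end{lemma}

\begin{lemma}[\embolden{Spectral Gap of the Johnson Graph}]\label{johnson}
Let a $[0,1]$-valued function on the ridges have average $m$, and average $m_\rho$ on the star of $\rho$. Then the average of $m_\rho^2$ over all $\rho$ is at most $m-m(1-m)/d$.
\end{lemma}
\begin{proof}
Consider the walk on ridges that deletes a random vertex and then adds a random vertex. By the known spectrum of the Johnson graph \cite{bh}, its second eigenvalue is $\frac{(d-1)(n-d)}{d(n-d+1)}\leq1-\frac1d$. The function has variance at most $m(1-m)$, so the average of $m_\rho^2$ is at most $m^2+(1-\frac1d)m(1-m)$.
\end{proof}

\end{document}
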